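# Interval Consensus in Higher Dimension: Generic Exponential Forgetting under Incompatible Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks in which each agent transmits the projection of its state onto a private compact convex set, and the sets have no common point. For intervals on a fixed strongly connected graph, Fontan, Shi, Hu and Altafini conjectured that a single equilibrium attracts all trajectories. This fails in higher dimension. We show that the underlying property, loss of memory of the initial state, holds for generic orientations of the sets, even under switching.

Fix arbitrary compact convex sets and a uniformly jointly strongly connected directed network with bounded weights. For almost every orientation that leaves the intersection empty, all trajectories merge. If the infeasibility gap is bounded below, then at each time $T$, outside a set of orientations of any prescribed positive probability, trajectories starting in a given ball lie within $Ce^{-\lambda T}$ of each other. The constants do not depend on the shapes, the switching signal or $T$, although the exceptional set may. For constant or periodic weights, almost every such orientation gives exponential convergence to a unique equilibrium or periodic solution. For semialgebraic sets, one open set of orientations of full measure gives exponential contraction for all such networks and all translations with empty intersection. The results also hold for discrete-time projected consensus and for projections in almost cyclic order.

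## 1 Introduction

A consensus algorithm remembers where it started, since the value it agrees on depends on the initial states. In the interval consensus of Fontan, Shi, Hu and Altafini [1], each agent clips its transmitted value to a private interval. If the intervals meet, the agents agree on a common point, which may still depend on the initial states. If they do not meet, simulations show that this dependence disappears. That paper proves global convergence for pairwise disjoint intervals on very sparse graphs and conjectures it in general.

For vector states, intervals become convex sets and clipping becomes projection. Compatible sets are well understood, including on switching networks [2, 3, 4]. Much less is known for incompatible sets. A vanishing projection gain can lead to a least-squares point [5], but this changes the dynamics. Cyclic projections converge to a limit cycle, geometrically when all but one of the sets are strongly convex [6]. These cycles have no general variational characterization [7]. Other linear rates rely on special structure or on regularity at the limit [8]; see the survey [9]. On a switching network there need not be any limit at which to impose regularity.

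Genericity is a classical substitute for regularity. Work originating with Ewald, Larman and Rogers [10] shows that, for almost every relative rotation, two convex bodies have no parallel segments in parallel supporting hyperplanes [11, §2.3]. If the bodies are disjoint, their nearest pair is then unique. Generic transversality and quadratic growth for semialgebraic problems are established in [12, 13]. These are statements about a single static problem.

We ask whether incompatibility alone makes a network forget, in any dimension and under switching. Two parallel segments show that it does not always do so, and small translations do not help. Our main result is that generic rotations suffice. It needs no smoothness, curvature or polyhedrality of the sets, and no balance, periodicity or randomness of the network. To our knowledge it is the first result of this kind for incompatible convex sets on switching networks. The scalar conjecture follows as a special case of Theorem 3, but we claim no priority for that case.

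The proof studies the torque that the agents exert on their sets. Although the dynamics has no potential, the mean torque over suitable time windows is almost a monotone function of the orientations. This makes trajectories Lipschitz in the orientations on a large set. A slowly contracting direction is incompatible with such a bound, because a small tilt would push the network along it.

Several tools are borrowed. The quadratic Lyapunov function comes from [14, 4]. The windows are chosen by an energy pigeonhole argument familiar from finitary ergodic theory [15]. Our lemma on almost monotone maps adapts Minty's parametrization [16, 17].

## 2 Problem Definition

### 2.1 The Model

There are $n\ge2$ nodes with states in $\mathbb R^d$, where $d\ge2$ unless stated otherwise. Node $j$ has a nonempty compact convex *shape* $K_j$, a *center* $o_j$ and an *orientation* $Q_j\in SO(d)$. Its constraint set is
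$$X_j=o_j+Q_jK_j .$$
Write $Q=(Q_1,\dots,Q_n)$, and let $\mathbb P$ be the Haar probability measure on $SO(d)^n$. With $\psi_j$ the Euclidean projection onto $X_j$, the dynamics is
$$\dot x_i=\sum_j a_{ij}(t)\big(\psi_j(x_j)-x_i\big). \tag{1}$$
Put $\nu_j(x)=x-\psi_j(x)$. Along a solution we abbreviate $y_j=\psi_j(x_j)$ and $\nu_j=x_j-y_j$. Thus $\langle\nu_j,y-y_j\rangle\le0$ for all $y\in X_j$.

**Definition 1.** A network is *admissible*, with constants $A,\delta>0$, if the weights are measurable and nonnegative, $\sum_ja_{ij}\le A$, and for every $t\ge0$ the edges $(j,i)$ with $\int_t^{t+1}a_{ij}\ge\delta$ form a strongly connected graph.

This is uniform joint strong connectivity, with the connectivity period taken as the unit of time. We choose the unit of length so that $|o_j|+\max_{k\in K_j}|k|\le1$. If $B$ is the closed unit ball, then $B^n$ is positively invariant. Solutions are taken in $B^n$ unless stated otherwise. Other initial states are covered by enlarging the unit of length.

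Define
$$\operatorname{gap}(Q)=\min_v\max_j\operatorname{dist}(v,X_j),\qquad \operatorname{diam}_Q(T)=\sup_{x,\tilde x}\max_i|\tilde x_i(T)-x_i(T)|,$$
where the supremum is over pairs of solutions. Both are continuous in $Q$. The gap is positive exactly when $\bigcap_jX_j=\emptyset$.

### 2.2 Examples

- *Negotiation over several issues.* Each party announces the acceptable proposal nearest to its opinion. When no proposal suits everyone, forgetting means that opening positions have no lasting effect.
- *Estimation with inconsistent data.* Each sensor confines a parameter to a convex set, and measurement errors make the sets incompatible. Forgetting means that the estimates are eventually determined by the data and the communication schedule alone.

### 2.3 Paper Outline

Section 3 collects background. Section 4 treats arbitrary convex sets on a given network. Section 5 treats semialgebraic sets on all networks at once. Section 6 covers discrete time, and Section 7 gives explicit examples.

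## 3 Background Material

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,d,A,\delta$ and a lower bound $\gamma$ for the gap. A *window* is an interval $I=[t_0,t_0+\ell]$ with integer endpoints and $\ell\ge1$. The time average over $I$ is written $\operatorname{av}_I$.

### 3.1 Quadratic Identities

The transition matrix $W(t,s)$ of the unconstrained system is stochastic. All entries of $W(t+n-1,t)$ are at least $(e^{-A}\min\{1,\delta\})^{n-1}$. Taking a subsequential limit of $n^{-1}\mathbf 1^\top W(T,t)$ as $T\to\infty$ gives probability vectors with $\pi(s)^\top=\pi(t)^\top W(t,s)$. For a periodic network, we take $\pi$ periodic by starting from a stationary vector of the period matrix.

With $w_j=\sum_i\pi_ia_{ij}$ we have $\dot\pi_j=\pi_j\sum_ka_{jk}-w_j$ and
$$\pi_i\ge c,\qquad \sum_jw_j\le C,\qquad \int_t^{t+1}w_j\ge c. \tag{2}$$
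For a family of vector functions $g_j$, put $\|g\|_I^2=\operatorname{av}_I\sum_jw_j|g_j|^2$.

**Lemma 1.** *Suppose $\dot z_i=\sum_ja_{ij}(u_j-z_i)$ with $u$ bounded and measurable. Put*
$$V=\sum_i\pi_i|z_i|^2,\qquad \bar z=\sum_i\pi_iz_i,\qquad D=\sum_{i,j}\pi_ia_{ij}\big(|z_j-u_j|^2+|u_j-z_i|^2\big).$$
*Then $D\ge\sum_jw_j|z_j-u_j|^2$, and*
$$\dot V=-D-2\sum_jw_j\langle z_j-u_j,u_j\rangle,\qquad \dot{\bar z}=-\sum_jw_j(z_j-u_j). \tag{3}$$
*On a window $I=[t_0,t_0+\ell]$, with $v=\bar z(t_0)$,*
$$\max_{i,\ t\in I}|z_i(t)-v|^2+\|u-v\|_I^2\le C\ell\int_ID. \tag{4}$$

*Proof.* For (3), differentiate and use
$$2\langle z_i,u_j-z_i\rangle=|u_j|^2-|z_i|^2-|u_j-z_i|^2,\qquad |u_j|^2-|z_j|^2=-|z_j-u_j|^2-2\langle z_j-u_j,u_j\rangle .$$
For (4), observe that
$$|\dot z_i|^2\le CD,\qquad a_{ij}|z_i-z_j|^2\le CD. \tag{5}$$
The first inequality bounds the squared oscillation of each $z_i$ on $I$ by $C\ell\int_ID$. The second gives, for each edge of a strongly connected graph, a time in $I$ at which $|z_i-z_j|^2\le C\int_ID$. These facts bound the first term of (4). The second term then follows from $\|u-z\|_I^2\le\operatorname{av}_ID$. ∎

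For two solutions with the same $Q$, take $z=\tilde x-x$ and $u=\tilde y-y$. The projection inequalities give
$$0\le-\langle\nu_j,u_j\rangle\le\langle z_j-u_j,u_j\rangle. \tag{6}$$
In particular, $V$ is nonincreasing.

### 3.2 Sobolev and Lipschitz Maps

Let $\Omega=[0,1]^N$. The following fact comes from the pointwise maximal inequality for Sobolev maps [18, Ch. 8].

**Lemma 2.** *Let $g\in W^{1,2}(\Omega;\mathcal H)$, with $\mathcal H$ a separable Hilbert space. For every $K>0$, the map $g$ is $K$-Lipschitz outside a set of measure at most $C_NK^{-2}\|\nabla g\|_{L^2}^2$.*

We also use Kirszbraun's extension theorem, the Vitali covering lemma and the weak Hardy–Littlewood maximal inequality.

### 3.3 Generalized Jacobians

The map $\nu_j$ is the gradient of $\frac12\operatorname{dist}(\cdot,X_j)^2$ and satisfies
$$|\nu_j(x')-\nu_j(x)|^2\le\langle\nu_j(x')-\nu_j(x),x'-x\rangle .$$
Its Clarke Jacobian $\partial\nu_j(x)$ is the convex hull of the limits of nearby Jacobians. Every $H\in\partial\nu_j(x)$ is symmetric and satisfies $0\preceq H\preceq I$ and $H\nu_j(x)=\nu_j(x)$. The last identity comes from $\nu_j(x+s\nu_j(x))=(1+s)\nu_j(x)$ for $s\ge0$. We need two further facts.

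- The graph of $\partial\nu_j$ is closed. Moreover, $\nu_j(x')-\nu_j(x)$ is a convex combination of vectors $H(x'-x)$ with $H\in\partial\nu_j(x^\circ)$ and $x^\circ\in[x,x']$ [19, §2.6].
- If $X_j$ is semialgebraic and $x(s)$ is absolutely continuous, then for almost every $s$ we have $\frac d{ds}\nu_j(x(s))=H\dot x(s)$ for all $H\in\partial\nu_j(x(s))$. This is the chain rule of [20, §5], applied to each component.

## 4 Empty Intersection: Arbitrary Convex Sets

**Theorem 1.** *Given $n,d,A,\delta$ and $\gamma,p\in(0,1)$, there are $C,\lambda>0$ such that, for all shapes and centers as in Section 2.1, every admissible network and every $T\ge0$,*
$$\mathbb P\big\{Q:\ \operatorname{gap}(Q)\ge\gamma\ \text{ and }\ \operatorname{diam}_Q(T)>Ce^{-\lambda T}\big\}\le p .$$
*Consequently, for given shapes, centers and admissible network, almost every $Q$ with empty intersection has the property that $\tilde x(t)-x(t)\to0$ for any two solutions, with arbitrary initial states.*

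The exceptional set in the estimate may depend on $T$. For periodic networks this dependence can be removed.

**Theorem 2.** *Fix shapes, centers and a periodic admissible network. For almost every $Q$ with empty intersection, (1) has a unique periodic solution, and every solution converges to it exponentially. If the weights are constant, it is a globally asymptotically stable equilibrium.*

### 4.1 Two Lemmas

The first lemma shows that incompatibility survives time averaging.

**Lemma 3.** *Suppose $\operatorname{gap}(Q)\ge\gamma/2$. There is an integer $\ell_0\le C$ such that, for every solution and every window $I$ of length $\ell\ge\ell_0$, the mean normals $\xi_j=\operatorname{av}_I w_j\nu_j$ satisfy $\max_j|\xi_j|\ge c$.*

*Proof.* Apply Lemma 1 with $z=x$ and $u=y$. On each unit window, (2) and (4) give a point $v$ with $\operatorname{dist}(v,X_j)^2\le C\int D$ for all $j$. Hence $\operatorname{av}_ID\ge c$.

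Choose fixed points $p_j\in X_j$. Since $\langle\nu_j,p_j\rangle\le\langle\nu_j,y_j\rangle$ and $0\le V\le1$, identity (3) gives
$$-2\sum_j|\xi_j|\le2\sum_j\langle\xi_j,p_j\rangle\le2\operatorname{av}_I\sum_jw_j\langle\nu_j,y_j\rangle\le\frac1\ell-c .\qquad∎$$

For a function $g$ of a parameter and two parameters $\theta,\theta'$, write $\Delta g=g(\theta')-g(\theta)$ and $h=\theta'-\theta$.

**Lemma 4.** *Let $G\subset\Omega$ and $P_1,P_2:G\to\mathbb R^N$. Put $\sigma(\theta,\theta')=\max_k|\Delta P_k|$. Suppose that $|P_k|\le\varepsilon$ and*
$$\langle\Delta P_k,h\rangle\ge-\varepsilon(\sigma+|h|)^2\qquad(k=1,2;\ \theta,\theta'\in G).$$
*Then the set of $\theta\in G$ for which some $\theta'\in G$ has $\sigma>|h|$ has outer measure at most $C_N\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small. For $\theta$ in this set, let $r(\theta)\in(0,2\varepsilon]$ be the supremum of $\sigma(\theta,\theta')$ over all such $\theta'$. Then $\sigma(\theta,\theta')\le\max\{r(\theta),|h|\}$ for every $\theta'\in G$.

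By Vitali's lemma there are disjoint balls $B(\theta_a,10r_a)$, with $r_a=r(\theta_a)$, whose fivefold enlargements cover the set. Choose $\theta_a'\in G$ with
$$|\theta_a'-\theta_a|<\sigma(\theta_a,\theta_a'),\qquad r_a/2\le\sigma(\theta_a,\theta_a')\le r_a .$$
Fix $k$, and keep only the indices $a$ for which $P_k$ attains the maximum in $\sigma(\theta_a,\theta_a')$. It suffices to prove $\sum_ar_a^N\le C_N\varepsilon$ for these indices.

Consider two of the retained points $\theta_a,\theta_a'$. If they have the same index, then $\sigma=|\Delta P_k|$. If they have different indices $a,b$, then $|h|\ge0.9|\theta_a-\theta_b|$ and
$$\sigma\le r_a+|\theta_a-\theta_b|+r_b\le2|h| .$$
In both cases $(\sigma+|h|)^2\le9(|h|^2+|\Delta P_k|^2)$. Therefore
$$|h+\Delta P_k|^2\ge(1-18\varepsilon)|h|^2 .$$
On the images of the retained points, the map $\Phi:\theta+P_k(\theta)\mapsto\theta$ is thus well defined and $(1+C\varepsilon)$-Lipschitz. It moves points by at most $\varepsilon$, so this bound persists if we set $\Phi=\mathrm{id}$ outside $(-2,3)^N$. Extend $\Phi$ to $\mathbb R^N$ by Kirszbraun's theorem.

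The map $\Psi=\mathrm{id}-\Phi$ is $3$-Lipschitz and compactly supported. In the Frobenius norm, almost everywhere,
$$N(1+C\varepsilon)^2\ge|\nabla\Phi|^2=N-2\operatorname{div}\Psi+|\nabla\Psi|^2 .$$
Integration over $(-2,3)^N$ gives $\int|\nabla\Psi|^2\le C_N\varepsilon$.

Let $\zeta_a,\zeta_a'$ be the images of $\theta_a,\theta_a'$ under $\mathrm{id}+P_k$. Then $|\zeta_a'-\zeta_a|\le2r_a$ and $|\Psi(\zeta_a')-\Psi(\zeta_a)|\ge r_a/2$. If both points are shifted by a vector of length at most $r_a/24$, the latter difference remains at least $r_a/4$. Integrating along the shifted segments gives
$$\int_{B(\zeta_a,3r_a)}|\nabla\Psi|^2\ge c_Nr_a^N .$$
These balls are disjoint, because $|\zeta_a-\zeta_b|\ge\frac12|\theta_a-\theta_b|\ge5(r_a+r_b)$. Summing proves the claim. ∎

### 4.2 Proof of Theorem 1

Let $N=nd(d-1)/2$. Cover $SO(d)^n$ by the images of $\Omega$ under finitely many smooth charts $\theta\mapsto Q(\theta)$, each defined near $\Omega$. It suffices to work in one chart with Lebesgue measure.

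For $e\in\mathbb R^N$ put $S_j[e]=(\partial_eQ_j)Q_j^{-1}$, evaluated at $\theta$. The map $e\mapsto(S_j[e])_j$ is a linear isomorphism onto the $n$-tuples of skew-symmetric matrices. It and its inverse are uniformly bounded.

Let $x^\theta$ be the solution with parameter $\theta$ and initial state $0$. Below, $\varepsilon>0$ is small and $1/\varepsilon$ is a multiple of $3$. The constants $c,C$ do not depend on $\varepsilon$.

**Step 1. The torque.** Along $x^\theta$, put $\hat y_j=y_j-o_j$. Define the force $b(\theta,t)\in\mathbb R^d$ and the torque $m(\theta,t)\in\mathbb R^N$ by
$$b=\sum_jw_j\nu_j,\qquad \langle m,e\rangle=\sum_jw_j\langle\nu_j,S_j[e]\hat y_j\rangle .$$
Both are bounded by $C$.

Compare $\theta$ with $\theta'=\theta+h$, using primes for quantities at $\theta'$. Put $z=\Delta x$, $u=\Delta y$ and $\eta=\Delta\nu=z-u$. Let $V,D$ be as in Lemma 1, and abbreviate $S_j=S_j[h]$. We have
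$$Q_j'Q_j^{-1}=I+S_j+O(|h|^2),\qquad Q_jQ_j'^{-1}=I-S_j+O(|h|^2).$$
Let $y_j+\tilde u_j$ be any point of $X_j$. Rotate it about $o_j$ into $X_j'$, and rotate $y_j'$ back into $X_j$. The two projection inequalities give
$$\langle\nu_j',\tilde u_j-u_j\rangle+\langle\nu_j',S_j(\hat y_j+\tilde u_j)\rangle\le C|h|^2,\qquad \langle\nu_j,u_j\rangle-\langle\nu_j,S_j\hat y_j'\rangle\le C|h|^2 .$$
With $\tilde u_j=0$, they imply
$$|\langle\nu_j,u_j\rangle|\le C(|\eta_j|+|h|). \tag{7}$$
For general $\tilde u_j$, their sum gives
$$\langle\nu_j+\eta_j,\tilde u_j\rangle+\langle\nu_j,S_j\tilde u_j\rangle\le\langle\eta_j,u_j\rangle+\langle\nu_j,S_ju_j\rangle+C|h|(|\eta_j|+|h|). \tag{8}$$
The definition of $m$ gives
$$\Big|\langle\Delta m,e\rangle-\sum_jw_j\langle\nu_j,S_j[e]u_j\rangle\Big|\le C|e|\sum_jw_j(|\eta_j|+|h|). \tag{9}$$
Insert (8) with $\tilde u=0$, and (9) with $e=h$, into (3). Young's inequality yields
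$$\dot V+\tfrac12D\le2\langle\Delta m,h\rangle+C|h|^2. \tag{10}$$

We record one more fact. Suppose the gap at $\theta$ is at least $\gamma/2$, and let $\xi_j$ be the mean normals of $x^\theta$ on a window of length at least $\ell_0$. For every $v\in\mathbb R^d$ there is $e$ with $|e|\le C$ and
$$c|v|\le\sum_j\langle\xi_j,S_j[e]v\rangle+\sum_j|\langle\xi_j,v\rangle|. \tag{11}$$
Indeed, assume $v\ne0$ and choose $j$ with $|\xi_j|\ge c$. Take $S_j[e]=(\xi_jv^\top-v\xi_j^\top)/(|\xi_j||v|)$, with the other components zero. Then $\langle\xi_j,S_j[e]v\rangle\ge|\xi_j||v|-|\langle\xi_j,v\rangle|$.

**Step 2. Choice of windows.** Put $J=\varepsilon^{-3}$ and $\ell_i=\ell_0\varepsilon^{-4i}$ for $0\le i\le J$. Assume for now that $T$ is a positive multiple of $\ell_J$.

The quantity $D$ is a nonnegative quadratic form in $(z,u)$, with coefficients independent of $\theta$. Applying the square root of this form to $(x^\theta,y^\theta)$ defines a vector $F(\theta,t)$ with $D=|\Delta F|^2$. Also $|\Delta b|^2\le CD$.

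Take $h$ along a coordinate axis, and integrate (10) over $t\in[0,T]$ and $\theta\in\Omega\cap(\Omega-h)$. We have $V(0)=0$. The integral of $\Delta m$ over $\theta$ is $O(|h|)$, because only two boundary strips remain. Hence $\iint D\le CT|h|^2$. Bounded difference quotients give weak derivatives in $\theta$, with
$$\int_0^T\big(\|\nabla F\|^2+\|\nabla b\|^2\big)\,dt\le CT. \tag{12}$$
Unsubscripted norms in this step are in $L^2(\Omega)$.

Let $E_i$ average in time over consecutive blocks of length $\ell_i$. These operators are orthogonal projections with nested ranges. By (12), some $i<J$ satisfies
$$\int_0^T\|(E_i-E_{i+1})\nabla b\|^2dt\le C\varepsilon^3T .$$
Put $\ell=\ell_i$ and $L=\ell\varepsilon^{-3}$. Call the blocks of length $\ell_i$ *short* and those of length $\ell_{i+1}$ *long*. Write $b_I=\operatorname{av}_Ib$. To a short block $I$ inside a long block $I^+$, assign the cost
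$$\operatorname{av}_I\|\nabla F\|^2+\varepsilon^{-3}\|\nabla(b_I-b_{I^+})\|^2 .$$
The mean cost is at most $C$. Hence at least half of the long blocks have mean cost at most $2C$. Call them *regular*.

Fix a regular block. Choose short blocks $I_1$ in its first third and $I_2$ in its last third, each of cost at most $6C$. Let $t_1,t_2$ be their left endpoints, so that $t_2-t_1\ge L/(3\varepsilon)$. Put $f_k(\theta)=\sum_i\pi_i(t_k)x_i^\theta(t_k)$. By (3),
$$b_{I_k}=\frac{f_1-f_2}{t_2-t_1}+\rho_k,\qquad \rho_k=b_{I_k}-b_{[t_1,t_2]}. \tag{13}$$
The short blocks in $[t_1,t_2]$ also have mean cost at most $6C$. Convexity therefore gives $\|\nabla\rho_k\|^2\le C\varepsilon^3$.

Apply Lemma 2 to $\rho_k$ and to $\theta\mapsto F(\theta,\cdot)\in L^2(I_k,dt/\ell)$. After removing measure $C\varepsilon$ from $\{\operatorname{gap}\ge\gamma/2\}$, we obtain a set $G$ on which
$$\operatorname{av}_{I_k}D\le\varepsilon^{-2}|h|^2,\qquad|\Delta\rho_k|\le\varepsilon|h|\qquad(k=1,2). \tag{14}$$

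**Step 3. The mean torque is almost monotone.** Put $P_k=L^{-1}\operatorname{av}_{I_k}m$ and $\sigma=\max_k|\Delta P_k|$. Note that $|P_k|\le C\varepsilon$. Let $\theta,\theta'\in G$ and $v=\Delta f_k$. By (4) and (14),
$$\max_{i,\ t\in I_k}|z_i(t)-v|+\|u-v\|_{I_k}+\|\eta\|_{I_k}\le C\ell\varepsilon^{-1}|h|. \tag{15}$$
Average (7), weighted by $w_j$, and (9) over $I_k$. Replace $u_j$ by $v$ using (15). For $|e|\le C$ this gives
$$\sum_j|\langle\xi_j,v\rangle|\le CL|h|,\qquad\sum_j\langle\xi_j,S_j[e]v\rangle\le CL(\sigma+|h|).$$
Now (11), followed by (13) and (14), yields for both values of $k$
$$|\Delta f_k|\le CL(\sigma+|h|),\qquad|\Delta b_{I_k}|\le C\varepsilon(\sigma+|h|). \tag{16}$$

Since $V=|\bar z|^2+\sum_i\pi_i|z_i-\bar z|^2$, relations (15) and (3) give
$$V(t_k)\le|v|^2+C\ell^2\varepsilon^{-2}|h|^2,\qquad V(t_k+\ell)\ge|v-\ell\Delta b_{I_k}|^2 .$$
Averaging (10) over $I_k$, we obtain
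$$L\langle\Delta P_k,h\rangle\ge-|\Delta f_k||\Delta b_{I_k}|-C\ell\varepsilon^{-2}|h|^2\ge-C\varepsilon L(\sigma+|h|)^2 .$$
Lemma 4 applies with $C\varepsilon$ in place of $\varepsilon$. Removing a further set of measure $C\varepsilon$ leaves a measurable set $G'\subset G$ on which $\sigma\le|h|$. With $I=I_1$, relations (15) and (16) become
$$\|u\|_I+\|\eta\|_I\le CL|h|,\qquad|\Delta b_I|\le C\varepsilon|h|\qquad(\theta,\theta'\in G'). \tag{17}$$

**Step 4. Comparison parameters at every scale.** The set $Y=\{\operatorname{gap}\ge\gamma/2\}\setminus G'$ has measure at most $C\varepsilon$. Call $\theta\in G'$ *good* for this block if:

- its gap is at least $\gamma$;
- its distance from $\partial\Omega$ is at least $\varepsilon$;
- $Y$ occupies at most the fraction $\sqrt\varepsilon$ of every ball centered at $\theta$.

By the maximal inequality, the parameters with gap at least $\gamma$ that are not good have measure at most $C\sqrt\varepsilon$.

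Put $\kappa=3\varepsilon^{1/(2N)}$. The gap is Lipschitz in $\theta$. For small $\varepsilon$, it is therefore at least $\gamma/2$ within distance $\varepsilon$ of a good point, and $\kappa\le1$. Let $\theta$ be good and $0<|h_0|\le\varepsilon/2$. The ball $B(\theta+h_0,\kappa|h_0|)$ occupies more than the fraction $\sqrt\varepsilon$ of $B(\theta,2|h_0|)$. Hence there is $h$ with
$$\theta+h\in G',\qquad|h-h_0|\le\kappa|h_0|. \tag{18}$$
This also holds trivially for $h_0=0$.

**Step 5. Contraction.** Let $\theta$ be good, and let $\tilde x$ be any solution with parameter $\theta$. Put $\tilde z=\tilde x-x^\theta$, $\tilde u=\tilde y-y^\theta$ and $\tilde V=\sum_i\pi_i|\tilde z_i|^2$. We claim that
$$\tilde V(t_1+\ell)\le(1-\mu^2)\tilde V(t_1),\qquad\mu=c_1L^{-2}, \tag{19}$$
for a sufficiently small constant $c_1>0$.

Suppose not. Then $r^2=\tilde V(t_1)\in(0,4]$, and $\tilde V$ drops by less than $\mu^2r^2$ on $I$. Put $v=\sum_i\pi_i(t_1)\tilde z_i(t_1)$. By (3), (4) and (6),
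$$\|\tilde u-v\|_I\le CL\mu r,\qquad r-CL\mu r\le|v|\le r,\qquad\operatorname{av}_I\sum_jw_j|\langle\nu_j,\tilde u_j\rangle|\le\mu^2r^2. \tag{20}$$
In particular, $\sum_j|\langle\xi_j,v\rangle|\le CL\mu r$. Thus (11) supplies $e$ with $|e|\le C$ and
$$\sum_j\langle\xi_j,S_j[e]v\rangle\ge cr-CL\mu r. \tag{21}$$
Set $h_0=\mu re$. For small $c_1$ we have $|h_0|\le\varepsilon/2$. Choose $h$ by (18), so that $|h|\le C\mu r$.

Apply (8) to $\theta$, $\theta+h$ and the present $\tilde u$. Multiply by $w_j$, sum over $j$ and average over $I$. By (17), the right side is at most $CL^2\mu^2r^2$. On the left, the terms $\langle\nu_j,\tilde u_j\rangle$ contribute at least $-\mu^2r^2$. In the other terms, replacing $\tilde u_j$ by $v$ costs at most
$$C(\|\eta\|_I+|h|)\|\tilde u-v\|_I\le CL^2\mu^2r^2 .$$
Consequently,
$$\langle\Delta b_I,v\rangle+\sum_j\langle\xi_j,S_j[h]v\rangle\le CL^2\mu^2r^2 .$$
Using (17), (18) and (21), we conclude that
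$$(c-C\varepsilon-C\kappa)\,\mu r^2\le CL^2\mu^2r^2=Cc_1\mu r^2 .$$
This is impossible when $\varepsilon$ and $c_1$ are small. Hence (19) holds.

**Step 6. Counting blocks.** There are at least $T/(2\ell_J)$ regular blocks. By Step 4 and Markov's inequality, outside a set of measure $C\sqrt\varepsilon$, every $\theta$ with gap at least $\gamma$ is good for at least half of them. Moreover $\mu\ge\mu_0:=c_1\varepsilon^6\ell_J^{-2}$. Since $\tilde V$ never increases, every solution at such a parameter satisfies
$$\tilde V(T)\le4(1-\mu_0^2)^{T/(4\ell_J)} .$$
Choose $\varepsilon$ so that the exceptional probability, summed over the charts, is at most $p$. By (2), the asserted estimate follows with $\lambda=\mu_0^2/(8\ell_J)$. A general $T$ is handled by rounding down to a multiple of $\ell_J$.

For the last assertion, monotonicity of $\tilde V$ gives $\operatorname{diam}_Q(T')\le C\operatorname{diam}_Q(T)$ for $T'\ge T$. If the diameter does not tend to zero, it is therefore bounded below. Such a $Q$ with gap at least $\gamma$ is exceptional for all large integers $T$. By Fatou's lemma, these $Q$ have probability at most $p$. Let $p\to0$, then $\gamma\to0$, and repeat for countably many units of length. ∎

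### 4.3 Proof of Theorem 2

Let $\tau$ be a period, and take $\pi$ periodic. By Brouwer's theorem, the period map has a fixed point in $B^n$. Its lexicographically smallest fixed point is a Borel function of $\theta$. Let $x^\theta$ now be the corresponding periodic solution.

In Steps 1–5, the initial condition was used only to ensure $V(0)\le V(T)$ in deriving (12). Take $T\ge\tau$, and integrate instead up to a multiple $T'\in[T,2T]$ of $\tau$. Then $V(T')=V(0)$, so (12) and the subsequent steps remain valid.

Thus, outside a set of measure $C\sqrt\varepsilon$, each $\theta$ with gap at least $\gamma$ has a window on which (19) holds for every solution. By periodicity, (19) holds on all forward translates of this window by multiples of $\tau$. Every solution therefore converges exponentially to $x^\theta$.

Let $\varepsilon\to0$, then $\gamma\to0$, and enlarge the unit of length as before. Uniqueness follows from convergence, and stability from (3) and (6).

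For constant weights, Brouwer's theorem applied to
$$x\mapsto\Big(\sum_ja_{ij}\psi_j(x_j)\Big/\sum_ja_{ij}\Big)_i$$
gives an equilibrium. It must be the periodic solution. ∎

## 5 Empty Intersection: Semialgebraic Sets

In Section 4 the network is fixed before the orientations are drawn. We now give a condition that also protects against switching chosen with knowledge of the sets. For a unit vector $v$, let
$$U_j(v)=\operatorname{span}\{\nu_j(x):\ x\in\mathbb R^d,\ Hv=0\text{ for some }H\in\partial\nu_j(x)\}.$$
This is the span of the normals at which $X_j$ is flat in direction $v$. Since $H$ is symmetric and $H\nu_j=\nu_j$, we have $U_j(v)\subset v^\perp$.

**Definition 2.** The sets are *transversal* if the sum $U_1(v)+\dots+U_n(v)$ is direct for every unit vector $v$.

This property does not depend on the centers. For $d=1$ it always holds, since $v^\perp=\{0\}$.

**Theorem 3.** *Let $d\ge1$.*

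*(i) Suppose the sets are transversal and have empty intersection. There are $C,\lambda>0$, depending only on the sets and on $A,\delta$, such that on every admissible network any two solutions in $B^n$ satisfy*
$$\max_i|\tilde x_i(t)-x_i(t)|\le Ce^{-\lambda t}\max_i|\tilde x_i(0)-x_i(0)| .$$

*(ii) If the shapes are semialgebraic, the sets are transversal for all $Q$ in an open set of full measure.*

### 5.1 Proof of Theorem 3

**Step 1. A limiting direction.** For (i), it suffices to find $\ell\ge2$ such that $V(t_0+\ell)\le(1-\ell^{-2})V(t_0)$ for all networks, windows of length $\ell$ and pairs of solutions.

Suppose there is a counterexample for each $\ell$. Write $z=\tilde x-x$ and $r^2=V(t_0)>0$. By (4),
$$|z_j(t)-\bar z(t_0)|\le Cr/\sqrt\ell$$
on the window $I$. Along a subsequence, all the $z_j/r$ therefore approach one unit vector $v$, uniformly on their windows. We may also assume that the mean normals of $x$ converge to vectors $\xi_j^*$.

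By (3), $\sum_j\xi_j^*=0$. By Lemma 3, the $\xi_j^*$ are not all zero. It remains to show $\xi_j^*\in U_j(v)$, which will contradict transversality.

**Step 2. The limiting normals are flat.** Put $q_j=\langle\nu_j(\tilde x_j)-\nu_j(x_j),z_j\rangle\ge0$. By (3) and (6),
$$\int_I\sum_jw_jq_j\le r^2/\ell^2 .$$
The mean value property in Section 3.3 gives $x^\circ\in[x_j,\tilde x_j]$ and $H\in\partial\nu_j(x^\circ)$ with
$$|Hz_j|^2\le\langle Hz_j,z_j\rangle\le q_j .$$
Monotonicity along the segment also gives $|\nu_j(x^\circ)-\nu_j(x_j)|^2\le q_j$.

Fix $\varepsilon>0$. The graph of $\partial\nu_j$ over $B$ is compact. Hence there is $\Lambda$ such that $\operatorname{dist}(\nu_j(x),U_j(v))\le\varepsilon+\Lambda|Hv|$ on that graph. It follows that
$$\operatorname{dist}(\nu_j(x_j),U_j(v))\le\varepsilon+\sqrt{q_j}+\Lambda\big(\sqrt{q_j}/r+|z_j/r-v|\big).$$
Multiply by $w_j$, average over $I$ and let $\ell\to\infty$. Distance to a subspace is a seminorm, so $\operatorname{dist}(\xi_j^*,U_j(v))\le C\varepsilon$. Since $\varepsilon$ is arbitrary, (i) follows.

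**Step 3. Stratifying the flat directions.** For (ii), assume $d\ge2$ and consider one unrotated shape, dropping its index. We use semialgebraic choice, generic smoothness and decomposition into smooth manifolds [21]. We claim that the unit sphere has a finite partition into smooth semialgebraic manifolds $\Sigma$ such that
$$U(v)\perp T_v\Sigma\qquad(v\in\Sigma). \tag{22}$$

Let $\Sigma$ be any smooth semialgebraic submanifold of the sphere. Let $\Sigma'$ be the semialgebraic subset where (22) fails, and suppose $\dim\Sigma'=\dim\Sigma$. On some relatively open subset we can then choose smooth maps $x(v)$ and $H(v)\in\partial\nu(x(v))$ such that $H(v)v=0$ and $\nu(x(v))$ is not orthogonal to $T_v\Sigma$.

Choose a short smooth curve $v(s)$ there with $\langle\nu,\dot v\rangle\ne0$ throughout. Along it, $\langle\nu,v\rangle=0$. The chain rule gives, almost everywhere,
$$\langle\nu,\dot v\rangle=-\langle H\dot x,v\rangle=-\langle\dot x,Hv\rangle=0,$$
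a contradiction.

Thus $\Sigma'$ has lower dimension. Keep $\Sigma\setminus\overline{\Sigma'}$, decompose the remainder into manifolds of lower dimension, and repeat. This proves the claim.

**Step 4. Rotating the strata.** Choose one stratum $\Sigma_j$ for each shape. The map
$$(Q,v_1,\dots,v_n)\mapsto(Q_1v_1,\dots,Q_nv_n)$$
is a submersion into $(S^{d-1})^n$. By parametric transversality, for almost every $Q$ the manifold $\prod_jQ_j\Sigma_j$ is transverse to the diagonal, for each of the finitely many choices of strata.

For such a $Q$, let $\xi_j\in U_j(v)$ satisfy $\sum_j\xi_j=0$, and take the strata containing $Q_j^{-1}v$. The vector $(\xi_j)_j\in(v^\perp)^n$ is orthogonal to the tangent space of the diagonal. By (22), it is also orthogonal to that of $\prod_jQ_j\Sigma_j$. These two spaces span $(v^\perp)^n$, so every $\xi_j$ is zero.

The nontransversal orientations thus form a null set. This set is semialgebraic, so its closure is also null. ∎

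## 6 Empty Intersection in Discrete Time

Fix an integer $T_0\ge1$ and $\delta\in(0,1)$. First consider
$$x_i(t+1)=x_i(t)+\sum_ja_{ij}(t)\big(\psi_j(x_j(t))-x_i(t)\big). \tag{23}$$
Self-weights are allowed. Assume $a_{ij}\ge0$, $\sum_ja_{ij}\le1$ and $\sum_{j\ne i}a_{ij}\le1-\delta$. Assume also that, in every $T_0$ consecutive steps, the edges of total weight at least $\delta$ form a strongly connected graph. This includes the Euler scheme of [1]. When the rows sum to one, the variables $y_i$ follow the projected consensus algorithm of [2].

Second, consider sequential projections
$$x(t+1)=\psi_{j(t)}(x(t)), \tag{24}$$
where every index occurs in every $T_0$ consecutive steps.

**Theorem 4.** *Under these assumptions, Theorems 1–3 hold for (23) and (24), with constants depending on $T_0$ in place of $A$. In particular, for arbitrary compact convex shapes and almost every orientation with empty intersection, cyclic projections converge linearly to a unique limit cycle.*

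*Proof.* Count $T_0$ steps as one unit of time, and replace derivatives and integrals by differences and sums. Apart from continuity and the invariance of $B^n$, the proofs use only the following:

- relations (2)–(4);
- that $D$ is a quadratic form in $(z,u)$ with bounded coefficients determined by the network;
- that $D\ge\sum_jw_j|z_j-u_j|^2$.

We verify these properties. A superscript $+$ denotes the next step.

For (23), the unconstrained matrices have diagonal entries at least $\delta$. Their products over $(n-1)T_0$ steps therefore have entries bounded below. As in Section 3.1, we obtain probability vectors with $\pi_i\ge c$ and
$$\pi_j=\pi_j^+s_j+w_j,\qquad s_j=1-\sum_ka_{jk},\qquad w_j=\sum_i\pi_i^+a_{ij}.$$
They can be taken periodic for periodic weights, and (2) holds. Define
$$D=\sum_jw_j|z_j-u_j|^2+\sum_i\pi_i^+\Big(s_i|z_i-z_i^+|^2+\sum_ja_{ij}|u_j-z_i^+|^2\Big).$$
The mean and variance formulas for the convex combination $z_i^+=s_iz_i+\sum_ja_{ij}u_j$ give (3) exactly.

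Since $s_i+a_{ii}\ge\delta$, the triangle inequality through $u_i$ gives $|z_i^+-z_i|^2\le CD$. The triangle inequality through $z_i^+$ and $u_j$ then gives $a_{ij}|z_i-z_j|^2\le CD$. This is (5), and (4) follows as before.

For (24), regard all $n$ states as equal to $x$. Take $\pi_i=1/n$, $w_j=\mathbf 1_{\{j=j(t)\}}$ and $D=|z-u_{j(t)}|^2$. Since $z^+=u_{j(t)}$, relations (2)–(4) follow directly. ∎

## 7 Explicit Examples

**Example 1.** Let $X_1=[-\frac12,\frac12]\times\{\frac14\}$ and $X_2=[-\frac12,\frac12]\times\{-\frac14\}$, with $a_{12}=a_{21}=1$. Every pair
$$x_1=(s,-\tfrac14),\qquad x_2=(s,\tfrac14),\qquad|s|\le\tfrac12,$$
is an equilibrium. A continuum of equilibria persists under all small translations. Thus the conjecture of [1] fails in the plane, and translations cannot replace rotations in our theorems.

Now rotate the segments about their midpoints by angles at most $\alpha$. The vector field changes by $O(\alpha)$, and the unperturbed flow is nonexpansive. Hence $\operatorname{diam}_Q(T)\ge1-C\alpha T$. For large $T$, the gap exceeds $1/8$ and the diameter exceeds $1/2$ with probability at least $c/T^2$. The estimate in Theorem 1 therefore cannot hold with $p=0$.

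**Example 2.** For a convex polygon in the plane, $U_j(v)=v^\perp$ if an edge is parallel to $v$, and $U_j(v)=\{0\}$ otherwise. Suppose that several polygons have no common point and that no two of them have parallel edges. By Theorem 3, they contract exponentially on every admissible network.

## 8 Conclusion

The loss of memory observed for incompatible intervals extends to compact convex constraints in every dimension, for generic orientations. For arbitrary shapes on a given admissible network, it holds almost surely and is exponential with high probability at each horizon. For semialgebraic shapes, one generic choice of orientations gives exponential contraction on all admissible networks.

Two questions remain open. Our proof gives only $\lambda\ge\exp(-Cp^{-7})$ in Theorem 1, and we do not know whether a polynomial dependence on $p$ is possible. For arbitrary shapes and nonperiodic switching, we also do not know whether almost every orientation admits one exponential bound valid at all times.
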